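# Consistency of the SpaceTime Score: An Elementary Proof and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

SpaceTime (Mameche et al. 2025) selects a causal graph, changepoints, contexts and regimes by minimising one Gaussian process description length. Its main theorem asserts that the true model is the minimiser in the limit of many long time series. We give a self-contained consistency proof for the Gaussian kernel and Gaussian noise that needs neither independent mechanism changes nor persistent regimes. The true model beats every fixed competitor, and it is the unique minimiser among all models no larger than itself. We also show that the literal claim of exact minimisation over all models is false, because the score does not charge for context and regime labels. Once the labels are paid for, the true model is the unique global minimiser.

## 1 Introduction

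Time series recorded at different places and in different seasons seldom follow a single law. Two catchments may turn rain into runoff differently, and each may behave differently after snowmelt. A causal model of such data must say which variables drive which, and also which datasets and periods share a mechanism. Mameche et al. (2025) decide these questions with one Minimum Description Length (MDL) score, and their Theorem 1 states that this score is consistent.

A model can be wrong in two ways. If it omits an edge or a change, it cannot reproduce the data distribution, and Markov's inequality shows that it loses. If it only adds edges or changes, it pays more in the determinant term of the score than it gains in fit. We prove one lemma for each case. Causal directions come from a short observation: the mechanisms are bounded, and a bounded polynomial is constant.

The theorem cannot hold exactly as printed. A competitor may split a context according to whether the noise in each dataset happened to be positive or negative. It gains a constant per dataset and pays only for a few more Gaussian processes (GPs).

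**Contributions.** We prove consistency of the unchanged score against every fixed competitor, and simultaneously against all competitors no larger than the truth (Theorem 1). We disprove unrestricted exact minimisation (Proposition 2), and restore it with a label cost that is optimal up to a logarithm. The original statement leaves the kernel, the noise law and the mode of convergence open. Our results concern the precise setting of Sections 3 and 4.

## 2 Related Work

The closest work is SpaceTime and its precursor LINC (Mameche, Kaltenpoth and Vreeken 2023), both of which orient edges through independent mechanism changes. The SpaceTime proof is deferred to an appendix that the arXiv version omits, so we can compare only with its main text. We use no result from either paper. Saggioro et al. (2020) and Zan et al. (2026) learn regimes by other methods, and Hulsman, Balsells-Rodas and Magliacane (2026) study their identifiability.

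For independent data, identifiability of nonlinear additive noise models is due to Hoyer et al. (2008) and Peters et al. (2014). Rolland et al. (2022) remove sinks by using that the log-density is quadratic in a sink. Lemma 1 combines that idea with boundedness. Yang and Pati (2017) and Jiang and Tokdar (2021) prove consistency of GP variable selection.

Our other tools are classical. Lemma 2 follows the Hellinger method of Barron and Cover (1991) and Walker and Hjort (2001), with GP bounds as in Seeger, Kakade and Foster (2008). Lemma 3 uses the determinant potential of Lai and Wei (1982) and the method of mixtures (de la Peña, Klass and Lai 2004; Abbasi-Yadkori, Pál and Szepesvári 2011). Proposition 2 is a relative of the inconsistency of classification likelihood (Bryant and Williamson 1978).

## 3 Theoretical Framework

### 3.1 Problem Setting

We observe $m$ variables in $D$ datasets at times $1,\dots,T$, and put $n=DT$. The maximum lag $\tau$ is fixed. A *site* is a pair $(d,t)$. Its *window* consists of the values in dataset $d$ at times $t-\tau,\dots,t$.

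**Definition 1 (Model).** A model $M$ consists of an acyclic window causal graph and, for each variable, a partition of the datasets into *contexts* and a partition of the times into *regimes*. A *cell* of a variable is the product of one of its contexts with one of its regimes. The *changepoints* are the times at which some variable switches regime. The *size* $|M|$ is the number of edges plus the number of cells.

### 3.2 Causal Model

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa(x,x')=e^{-|x-x'|^2/2}$ on a variable's parents. Other fixed amplitudes and length-scales change only constants. Fix $0<\sigma_-\le\sigma_+$. A *mechanism* is a measurable function of the parents together with a noise level in $[\sigma_-,\sigma_+]$.

**Assumption 1 (Gaussian SCM).** Each cell of the true model $M^*$ has a mechanism $(f,\sigma)$ with $f\in\mathcal H$. At its sites,
$$X=f(\mathrm{pa}(X))+\sigma Z,$$
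where all $Z$ are independent standard normal variables. The graph and the finite table of mechanisms do not depend on $n$, but the assignment of datasets and times to them may. Each series starts from arbitrary values and runs for $\tau$ unscored steps before time 1, using the mechanisms of time 1.

**Assumption 2 (Faithfulness).** For each true edge, some mechanism of the child depends on that parent. Any two true contexts of a variable have different mechanisms in some regime, and any two true regimes have different mechanisms in some context.

These are our reading of the structural and faithfulness conditions in Assumptions 1–5 of Mameche et al. Their Assumption 6, independent changes, is not needed.

## 4 Causal Discovery with Contexts and Regimes

### 4.1 The MDL Score

Write $\ell(V)=\log\det(I+V)$, with natural logarithms. A cell $A$ with responses $y$ and Gram matrix $K$ has the score
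$$L(A)=\min_{\rho\in[\sigma_-,\sigma_+]}\ \min_{g\in\mathcal H}\Big\{-\log\mathcal N(y;g,\rho^2I)+\|g\|^2+\tfrac12\ell(\rho^{-2}K)\Big\},$$
where $g$ also denotes its vector of values on $A$. The score $L(M)$ is the sum over all cells. For $\sigma_-=\sigma_+$ this is the printed SpaceTime objective. Otherwise each cell also fits its own noise level.

### 4.2 Consistency

It remains to specify what large subsamples and the limit mean.

**Assumption 3 (Sample Size).** We let $n\to\infty$. Every true context has at least $\varepsilon D$ datasets and every true regime at least $\varepsilon T$ times, where $\varepsilon=\varepsilon_n$ satisfies $\varepsilon^2\min(D,T)\ge n^a$ for a fixed $a>0$.

Put $w=3m(D+T)\log n$. Assumption 3 gives $w=o(\varepsilon^2n)$. We write *whp* for "with probability tending to one".

**Theorem 1 (Consistency).** *Let Assumptions 1–3 hold.*

* **(a)** *For every non-random sequence of models $M\ne M^*$ of bounded size, $L(M)-L(M^*)\to\infty$ in probability.*
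* **(b)** *Whp, $M^*$ is the unique minimiser of $L$ among all models with $|M|\le|M^*|$.*
* **(c)** *Whp, $M^*$ is the unique minimiser of $L(M)+w|M|$ among all models.*
* **(d)** *If $\sigma_-=\sigma_+$, then whp $L(M^*)\le\min_M L(M)+w$. Hence $M^*$ minimises the score per observation in the limit.*

Each of (a)–(c) identifies the graph, the changepoints and both partitions exactly. The slack in (d) cannot be removed, even if regimes must persist.

**Proposition 2 (No Unrestricted Minimisation).** *Let Assumptions 1 and 2 hold, and let $n\to\infty$ in any manner. Suppose the true changepoints cut time into segments of length at least $d_{\min}$, for a fixed $d_{\min}>\tau$. Then there is $c>0$ such that whp some model $M$ satisfies*
$$L(M)\le L(M^*)-c\max(D,T).$$
*This model has the true graph, size at most $2|M^*|$, and segments of length at least $d_{\min}$.*

The proposition holds for every choice of mechanisms, so independent changes cannot rescue the literal claim. Some restriction on the kernel is also necessary. With a linear kernel and free noise levels, $X\to Y$ and $Y\to X$ can define the same law, and no score can prefer the truth in both cases. The proofs are in the Appendix.

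## 5 Conclusion

In the Gaussian setting, the SpaceTime score identifies the true model against any fixed alternative, whether or not mechanisms change independently. It is not safe against a search over all labellings, which can fit the noise. A label cost of order $(D+T)\log(DT)$ per unit of size removes this defect. We make no claim for non-Gaussian noise or for the greedy search algorithm.

## Appendix

Constants $c,C>0$ may change from line to line, and $n$ is large. Put $\lambda=(\log n)^{m(\tau+1)}$. Let $P_*$ be the true density of the scored values given the unscored ones, and let $L_0=-\log P_*$. Write $L_0(A)$ for the contribution of a set $A$ of sites of one variable.

### A.1 Basic Bounds

**The process.** Functions in $\mathcal H$ are bounded and continuous. Hence the event $E$ that all values in all windows are at most $C\sqrt{\log n}$ in modulus holds whp.

Let $\nu=\mathcal N(0,\frac12\sigma_-^2I)$, on whichever coordinates are in use. A normal density with bounded mean and standard deviation in $[\sigma_-,\sigma_+]$ dominates a fixed multiple of the density of $\nu$. So for some $\delta>0$,
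$$\text{the law of a window, given all earlier values, is at least }\delta\nu.\tag{1}$$
By Doeblin's coupling, any two pasts therefore give window laws within total variation distance $(1-\delta)^j$ after $j(\tau+1)$ steps.

**The kernel.** For $p$ parents, the functions $\phi_\alpha(x)=e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}$, $\alpha\in\mathbb N^p$, form an orthonormal basis of $\mathcal H$ (Steinwart, Hush and Scovel 2006). Keep those with $|\alpha|\le q=\lceil C\log n\rceil$. They form a vector $\phi$ of dimension $r=O(\log^pn)$, with $|\phi|\le1$. On $E$, for $C$ large enough,
$$\sum_{|\alpha|>q}\phi_\alpha(x)^2=\Pr\{\mathrm{Poisson}(|x|^2)>q\}\le e^{|x|^2}2^{-q}\le n^{-4}.\tag{2}$$
Thus, with $V_A=\sum_{A}\phi\phi^\top$, on $E$ we have
$$\ell(\rho^{-2}K)=\ell(V_A)+O(r),\qquad \ell(V_A)\le r\log(1+n)\le C\lambda.\tag{3}$$
Substituting the true mechanism into the score of a true cell gives, on $E$,
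$$L(A)\le L_0(A)+\tfrac12\ell(V_A)+O(r),\qquad\text{so}\qquad L(M^*)\le L_0+C\lambda.\tag{4}$$

Finally, $\Gamma=\int\phi\phi^\top d\nu$ satisfies
$$\ell(s\Gamma)\ge c\log^{p+1}n\qquad\text{for }s\ge n^{a/2}.\tag{5}$$
To see this, write $e^{-|x|^2}\nu=z\,\mathcal N(0,vI)$ with constants $z,v>0$. Gram–Schmidt replaces monomials by Hermite polynomials. So the principal block $|\alpha|\le c_1\log n$ of $s\Gamma$ has determinant $\prod_\alpha szv^{|\alpha|}$. For small $c_1$, this product has at least $c\log^pn$ factors, each at least $n^{a/4}$.

### A.2 Identifiability

Regard mechanisms as functions on windows, and give them the distance
$$|\sigma-\rho|+\int\min(1,|f-g|)\,d\nu.$$
Let $\theta$ be a tuple of mechanisms, one per variable, on some acyclic graph. Define a law $Q_\theta$ on windows by drawing the lagged coordinates from $\nu$ and the current ones from the structural equations.

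**Lemma 1 (Identifiability).** *Let $\theta^*=(f_i,\sigma_i)_i$ be the true tuple at a site. For every $\eta>0$ there is $h>0$ such that, on any graph, $\mathrm{TV}(Q_\theta,Q_{\theta^*})<h$ forces each mechanism of $\theta$ to be at distance less than $\eta$ from the true one.*

*Proof.* Otherwise take a sequence of counterexamples $\theta=(g_i,\rho_i)_i$ with $\mathrm{TV}\to0$. Along a subsequence the graph is fixed and the densities converge almost everywhere. That is,
$$\sum_i\Big[\frac{(x_i-g_i)^2}{\rho_i^2}+\log\rho_i^2\Big]\ \longrightarrow\ \sum_i\Big[\frac{(x_i-f_i)^2}{\sigma_i^2}+\log\sigma_i^2\Big].$$
Let $j$ be a sink among the current variables of the competing graph, and fix all coordinates except $x_j$. The left side is a quadratic polynomial in $x_j$, so its coefficients converge. On the right, the terms with $i\ne j$ are bounded in $x_j$, because each $f_i$ is bounded.

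The limiting polynomial therefore differs from $(x_j-f_j)^2/\sigma_j^2$ by a bounded polynomial, which is a constant. Hence $\rho_j\to\sigma_j$ and $g_j\to f_j$ almost everywhere. Cancel the $j$-th terms and repeat with a sink of the remaining graph. All distances tend to zero, a contradiction. ∎

Fix $\eta>0$ with two properties:

* Distinct true mechanisms of a variable are more than $2\eta$ apart.
* A true mechanism that depends on a parent is more than $\eta$ from every mechanism that ignores it.

The first is possible by continuity. For the second, resample that parent's coordinate to obtain $x'$ from $x\sim\nu$. Then $\mathbb E\min(1,|f(x)-f(x')|)$ is positive, and it is at most twice the distance in question. There are finitely many true tuples, so one $h$ serves all sites.

### A.3 Models That Omit Something

Assign a mechanism to each cell of $M$. Call a site *bad* if, for some variable, the assigned mechanism is at distance at least $\eta$ from the true one. Let $b(M)$ be the least number of bad sites over all assignments.

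**Lemma 2 (Misfit).** *For every model $M$ and every real $x$,*
$$\Pr\{E,\ L(M)\le L_0+x\}\le\exp\big(x/2+C|M|\lambda-c\,b(M)\big).$$
*If $\sigma_-=\sigma_+$, this probability is also at most $e^x$.*

*Proof.* Fix an assignment $g$, with data density $P_g$. Consider a bad site, and condition on all values before its window. Let $\Delta$ be the total variation distance between the two laws of the window. Their lagged marginals are also within $\Delta$, so the distance is at most $2\Delta$ after both are given the true lagged marginal. By (1) and Lemma 1, $2\Delta\ge\delta h$. The Hellinger affinity of the two window laws is therefore at most $\sqrt{1-\Delta^2}\le e^{-c}$.

At least $b(M)/(\tau+1)$ bad sites have disjoint windows. Integrating backwards in time, each of these windows contributes a factor at most $e^{-c}$, and every other step at most $1$. Hence
$$\mathbb E\sqrt{P_g/P_*}\le e^{-c\,b(M)}.\tag{6}$$

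Next fix $\rho$ in a cell and let $\beta\in\{\frac12,1\}$. Draw $g=\beta^{-1/2}\sum_\alpha\xi_\alpha\phi_\alpha$ with independent standard normal $\xi_\alpha$. Completing the square gives
$$\mathbb E_g\,\mathcal N(y;g,\rho^2I)^\beta=\exp\Big(-\tfrac12\ell(\rho^{-2}K)-\beta\min_{g\in\mathcal H}\big\{-\log\mathcal N(y;g,\rho^2I)+\tfrac12\|g\|^2\big\}\Big).$$
Multiply over cells, drawing their functions independently. For fixed noise levels, and using (3), we obtain
$$e^{-L(M)}\le\mathbb E_gP_g,\qquad e^{-L(M)/2}\le e^{C|M|\lambda}\,\mathbb E_g\sqrt{P_g}\quad\text{on }E.$$

If the noise levels are fitted, round them up to the grid $\{\sigma_+e^{-j/n}\}_{j\ge0}$. This raises $L(M)$ by at most $m$. There are at most $(Cn)^{|M|}$ choices of grid points. So the second inequality survives, with a larger $C$, when $\mathbb E_g$ also averages over these choices.

By Tonelli's theorem and (6),
$$\mathbb E\big[1_Ee^{(L_0-L(M))/2}\big]\le e^{C|M|\lambda-c\,b(M)}.$$
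For $\sigma_-=\sigma_+$ we also have $\mathbb Ee^{L_0-L(M)}\le1$. Markov's inequality gives both claims. ∎

By (4), Lemma 2 also holds with $L(M^*)$ in place of $L_0$, at the cost of a factor $e^{C\lambda}$.

### A.4 Models That Only Add Something

Say that $M$ *refines* $M^*$ if it has all true edges and each of its partitions refines the true one.

**Lemma 3 (Occam Factor).** *Let $M$ be non-random and refine $M^*$. Let $A$ be one of its cells, and put $u=r\log^3n$. Then whp*
$$I+V_A\succeq(I+\delta|A|\Gamma)/u,$$
*and*
$$L(A)\ge L_0(A)+\tfrac12\ell(V_A)-O_P(r\log\log n).$$

*Proof.* Let $(f,\sigma)$ be the true mechanism on $A$. List the sites of $A$ dataset by dataset, in time order. Let $\psi_j\in\mathbb R^{r+1}$ be the bounded vector $(\phi,f)$ at the $j$-th site, and let $e_j$ be the noise there. Put
$$U_j=\sum_{i\le j}\psi_i\psi_i^\top,\qquad U=U_{|A|},\qquad S=\sum_je_j\psi_j.$$

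*The design.* Take $k=\lceil C\log n\rceil$. By Doeblin's coupling, the law of $\psi_j$ given the first $j-k$ sites is within $1/n$ of its unconditional law. Also $U_{j-k}\preceq U$ and $I+U_j\preceq Ck(I+U_{j-k})$. Therefore
$$\mathbb E\operatorname{tr}\big(\mathbb E[\psi_j\psi_j^\top](I+U)^{-1}\big)\le\mathbb E\,\psi_j^\top(I+U_{j-k})^{-1}\psi_j+\frac Cn\le Ck\,\mathbb E\,\psi_j^\top(I+U_j)^{-1}\psi_j+\frac Cn.$$
By concavity of $\log\det$, the last quadratic form is at most $\ell(U_j)-\ell(U_{j-1})$. The sum over $j$ telescopes, and gives
$$\mathbb E\operatorname{tr}\big((I+\mathbb EU)(I+U)^{-1}\big)=O(r\log^2n).$$
By Markov's inequality, whp $B:=(I+\mathbb EU)/u\preceq I+U$. Restricting to the $\phi$-block and using (1) proves the first claim.

*The noise.* A topological order of $M$ is also one of $M^*$. So $e_j$ is independent of $\psi_j$ and of the earlier terms, and
$$\mathbb E\exp\big(v^\top S/\sigma-\tfrac12v^\top Uv\big)=1\qquad\text{for every }v.$$
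Average over $v\sim\mathcal N(0,B^{-1})$ and apply Markov's inequality to get
$$S^\top(B+U)^{-1}S\le\sigma^2\log\det(I+B^{-1}U)+O_P(1).$$
This log-determinant is nonnegative, and by Jensen's inequality its mean is at most $(r+1)\log(1+u)$. Since whp $B+U\preceq2(I+U)$,
$$S^\top(I+U)^{-1}S=O_P(r\log\log n).\tag{7}$$

*The fit.* Let $(g,\rho)$ attain $L(A)$. Comparison with $g=0$ shows that $\|g\|^2$ and $|y-g|^2$ are $O(n\log n)$ on $E$. By (2), truncating $g$ to its $r$ retained coefficients $\gamma$ changes $|y-g|^2$ by $o(1)$. The residuals then become $e_j-v^\top\psi_j$, where $v=(\gamma,-1)$ and $|v|^2\le\|g\|^2+1$. Hence
$$\frac{|y-g|^2}{2\rho^2}+\|g\|^2\ge\frac{|e|^2}{2\rho^2}-\frac{v^\top S}{\rho^2}+c\,v^\top(I+U)v-O(1)\ge\frac{|e|^2}{2\rho^2}-C\,S^\top(I+U)^{-1}S-O(1).$$
Replacing $\rho$ by $\sigma$ in $|e|^2/(2\rho^2)+|A|\log\rho$ costs at most $\frac{|A|}2(\zeta-1-\log\zeta)$, where $|A|\zeta\sim\chi^2_{|A|}$. This cost is $O_P(1)$. Now (3) and (7) give the second claim. ∎

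### A.5 Proof of Theorem 1

A *conflict* is a pair of datasets, or of times, that a partition of $M$ puts together and the corresponding true partition separates.

Two conflicting datasets have different true mechanisms throughout some true regime. At each time in that regime $M$ gives them the same mechanism, so one of the two sites is bad. The same argument applies to conflicting times. Thus $k$ disjoint conflicts in one partition give
$$b(M)\ge k\varepsilon T\quad\text{(datasets)},\qquad b(M)\ge k\varepsilon D\quad\text{(times)}.\tag{8}$$
A missing edge makes a whole true cell bad, so it gives $b(M)\ge\varepsilon^2n$.

**Part (a).** If $M$ does not refine $M^*$, it has a conflict or misses an edge. Then $b(M)\ge n^a$, and Lemma 2 with $x=\lambda$ proves the claim.

Suppose $M$ refines $M^*$. Consider any variable on which the two differ, and let $p$ be its number of parents in $M$. By (4) and Lemma 3, its contribution to $2(L(M)-L(M^*))$ is at least
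$$\sum_{A\text{ in }M}\ell(V_A)-\sum_{A\text{ in }M^*}\ell(V_A)-o_P(\log^{p+1}n),$$
where each model uses its own parents. It suffices to show that the two sums differ by at least $c\log^{p+1}n$ whp.

If the variable has an extra parent, the second sum is $O(\log^pn)$ by (3). Its largest cell in $M$ has at least $n/|M|$ sites. By Lemma 3 and (5), that cell alone contributes at least $c\log^{p+1}n-r\log u$, and $r\log u=o(\log^{p+1}n)$.

Otherwise a context or a regime is split. Crossing two of its parts with the largest class of the other partition gives two cells $A,A'$ inside one true cell, each with at least $n^a/|M|$ sites. Since $\ell$ is subadditive, the two sums differ by at least
$$\begin{aligned}\ell(V_A)+\ell(V_{A'})-\ell(V_A+V_{A'})&\ge-\log\det\big((I+V_A)^{-1}+(I+V_{A'})^{-1}\big)\\&\ge\ell\big(\delta n^a\Gamma/|M|\big)-r\log(2u).\end{aligned}$$
The first step uses $P^{-1}+Q^{-1}=P^{-1}(P+Q)Q^{-1}$, and the second uses Lemma 3. Now apply (5).

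**Parts (b) and (c).** There are at most $Cn^{m(D+T)}=Ce^{w/3}$ models, and $\lambda=o(w)$. We sum Lemma 2 over three classes of models $M\ne M^*$.

*Class 1: $|M|>|M^*|$.* Take $x=-w(|M|-|M^*|)$. Each probability is at most $e^{-w/2+C\lambda}$, so their sum tends to zero.

*Class 2: $|M|\le|M^*|$ and $b(M)\ge\varepsilon^2n/2$.* Take $x=w|M^*|$. The sum is at most $e^{Cw-c\varepsilon^2n}\to0$.

*Class 3: $|M|\le|M^*|$ and $b(M)<\varepsilon^2n/2$.* No true edge is missing. In each of the $2m$ partitions, delete a maximal family of disjoint conflicts. Let $k$ be the largest size of these families. By (8), each partition loses fewer than $\varepsilon D$ datasets or $\varepsilon T$ times, so every true class survives.

On the surviving indices, each partition of $M$ refines the true one, so it has at least as many classes. Since $|M|\le|M^*|$, the graphs and all class counts must agree. Hence $|M|=|M^*|$, and $M$ arises from $M^*$ by reassigning at most $4mk$ indices, with $k\ge1$. There are at most $n^{Ck}$ such models, and (8) gives $b(M)\ge kn^a$. With $x=0$, the sum is at most
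$$\sum_{k\ge1}n^{Ck}e^{C\lambda-ckn^a}\to0.$$

Classes 2 and 3 prove (b), and all three together prove (c).

**Part (d).** Sum the second bound of Lemma 2 over all models, with $x=-w$. The total is at most $Ce^{w/3-w+C\lambda}\to0$. ∎

### A.6 Proof of Proposition 2

Lemma 2 does not use Assumption 3. Applied to $M^*$, it gives $L(M^*)\ge L_0-C\lambda$ whp. We construct a model that scores far below $L_0$.

If $D\ge T$, let each dataset be a *block*. Otherwise cut the true segments into intervals with lengths in $[d_{\min},2d_{\min})$, and let a block be one interval across all datasets. In both cases there are $J\ge c\max(D,T)$ blocks, each with between $k$ and $2k$ sites for a common $k$.

Fix a variable, and let $\phi_0\in\mathcal H$ be the first basis function on its true parents. Put
$$S_j=\sum_{\text{block }j}\phi_0Z/\sigma.$$
Given the earlier blocks, $S_j$ is a sum of conditionally Gaussian martingale differences with bounded variances. So its conditional fourth moment is at most $Ck^2$. A fixed fraction of its sites have windows inside the block, so by (1) its conditional second moment is at least $ck$. By Hölder's inequality, the conditional mean of $|S_j|$ is at least $c\sqrt k$. Chebyshev's inequality for martingales then gives $\sum_j|S_j|\ge cJ\sqrt k$ whp.

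Form $M$ by splitting each true context of this variable, or each true regime in the second case, according to the sign of $S_j$. This model has the required graph, size and segment lengths. Substitute $f\pm s\phi_0$ and the true noise levels into its score. By (3), whp
$$L(M)\le L_0-s\sum_j|S_j|+Cs^2Jk+C\lambda\qquad(0<s\le1).$$
Choosing $s$ as a small multiple of $k^{-1/2}$ gives $L(M)\le L_0-cJ+C\lambda$. Since $J\ge c\sqrt n$, we have $\lambda=o(J)$, and the claim follows. ∎
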